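# On Nonregular Mixed Constraints and the Graph of the Optimal Process

Claude

*Autonomous unpublished manuscript*

**Abstract**—Becerril and de Pinho derived weak necessary conditions for optimal control problems with mixed inequality constraints that satisfy no regularity assumption. Their problem has smooth data, a fixed initial state and a free final state, and one of their multipliers is a purely finitely additive measure. We give a short, self-contained proof of this theorem. If the control variations are continuous functions on the essential graph of the minimizer, the mixed constraint behaves like a pure state constraint on a compact set, and its multiplier is an ordinary measure. Neither an abstract multiplier rule nor the Yosida–Hewitt theory is needed.

## I. INTRODUCTION

The Pontryagin Maximum Principle has long been available for problems with constraints of two types:

- Pure state constraints: $h(t,x(t))\le 0$.
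- Mixed constraints: $g(t,x(t),u(t))\le 0$.

Along a process, a constraint of the first type is a continuous function of time, so its multiplier is a measure. A constraint of the second type is only essentially bounded, so its multiplier belongs a priori to $(L^\infty)^*$. Regularity assumptions reduce this multiplier to a function; see [4], [5].

Without regularity, two lines of work exist. The first keeps the multiplier in $(L^\infty)^*$; see [8], [1], [2] and, for recent developments, [3]. The proof in [1] applies an abstract multiplier rule, which requires surjectivity of the linearized dynamics. It then uses the Yosida–Hewitt decomposition [11], the concentration of pure charges on small sets, and a lemma of du Bois-Reymond type.

The second line, due to Dubovitskii and Milyutin, leads to conditions involving only functions and measures; see [9], [5]. Dmitruk and Osmolovskii [6] present it for a Mayer problem with one mixed constraint. They use an approximate separation theorem for cones, the biting lemma and weak limits of approximate multipliers.

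Our aim is to prove the main theorem of [1] without either apparatus. Let $K$ be the essential graph of the minimizer, a compact subset of a Euclidean space. We use only variations $V(t,\bar x(t),\bar u(t))$ with $V$ continuous on $K$. The linearized constraint is then continuous on $K$, and a single separation gives a measure on $K$. The Lebesgue decomposition of this measure yields all the multipliers. A charge enters only at the end, to express the result in the language of [1].

Several ingredients are borrowed. The set $K$ is the *closure in measure* of Dubovitskii and Milyutin. Their conditions, as presented in [6], already attach the singular multiplier to the nonregular points of $K$, and this is the work closest to ours. (We know [9] only through [5] and [6].) The separation argument is the classical one for pure state constraints [7]. The representation of charges by measures on a compact space goes back to [11], where the space is an abstract one. Banach limits of averages are a standard source of charges; see [3, Remark 2.4]. What we have not seen elsewhere is the restriction to variations continuous on $K$, which keeps the derivation within ordinary measure theory.

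Section II states the problem and the conditions to be proved, and Section III gives an example. Section IV introduces $K$. Section V contains the derivation and its specialization to regular constraints. We close with some questions not treated here.

Throughout, $m$ is the Lebesgue measure on $[0,1]$ and "a.e." refers to it. For the minimizer $(\bar x,\bar u)$ we put $\bar h(t)=h(t,\bar x(t),\bar u(t))$. Multipliers are row vectors, and vector inequalities hold componentwise. For a row $\mu=(\mu_i)$ of measures or charges, $\int h\,d\mu$ means $\sum_i\int h_i\,d\mu_i$. If $\mu\ge0$, we write $|\mu|=\sum_i\mu_i$. The space $NBV$ consists of the functions of bounded variation on $[0,1]$ that are right-continuous on $(0,1)$ and vanish at $1$.

A *charge* here is a finite, nonnegative, finitely additive function on the Lebesgue measurable subsets of $[0,1]$ that vanishes on null sets. Since simple functions are dense in $L^\infty$, every positive linear functional on $L^\infty$ is the integral with respect to a charge. A charge $\zeta$ is *pure* if $0$ is the only countably additive $\rho$ with $0\le\rho\le\zeta$. A row $\zeta$ of charges is pure if $|\zeta|$ is. We say that $h=0$ $\zeta$-a.e. if $\zeta\{|h|>\varepsilon\}=0$ for every $\varepsilon>0$.

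Apart from calculus, linear differential equations and Gronwall's inequality, we use three textbook results [10].

- *Hahn–Banach.* Two disjoint nonempty convex subsets of a normed space, one of them open, are separated by a nonzero continuous linear functional. There is also a positive linear functional $\operatorname{LIM}$ on bounded real sequences that extends the usual limit.
- *Riesz.* For a compact metric space $S$, integration identifies $C(S)^*$ with the finite signed Borel measures on $S$, and the positive functionals with the nonnegative measures. For $S=[0,1]$ the signed measures are the $d\beta$ with $\beta\in NBV$.
- *Lebesgue–Radon–Nikodym.* If $\mu,\nu\ge0$ are finite measures, then $\mu=Z\nu+\sigma$, where $Z\ge0$ is $\nu$-integrable and $\sigma\ge0$ is singular with respect to $\nu$.

## II. MIXED CONSTRAINTS WITH AND WITHOUT REGULARITY

The problem of [1] is

$$
(P)\quad\begin{cases}
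\text{Minimize } J(x,u)=\displaystyle\int_0^1L(t,x(t),u(t))\,dt\\
\text{over } (x,u)\in W^{1,1}([0,1];\mathbb R^n)\times L^\infty([0,1];\mathbb R^k)\text{ with}\\
\dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad x(0)=x_0,\\
g(t,x(t),u(t))\le0\ \text{ a.e.},
\end{cases}
$$

where $g$ takes values in $\mathbb R^r$. Our standing hypothesis is:

**(H)** The functions $L,f,g$ and their first derivatives in $(x,u)$ are continuous in $(t,x,u)$, and $(\bar x,\bar u)$ is a local minimizer of $(P)$ in the norm of $W^{1,1}\times L^\infty$.

This covers the $C^1$ data of [1]. The usual regularity assumption at a point $q=(t,x,u)$ with $g(q)\le0$ is the Mangasarian–Fromovitz condition

$$
\gamma\ge0,\quad \gamma g(q)=0,\quad \gamma g_u(q)=0\quad\Longrightarrow\quad\gamma=0. \tag{MFC}
$$

We do not impose it until Theorem 5.3.

We look for a scalar $\lambda_0\ge0$, functions $\lambda,\beta\in NBV$, an integrable function $z\ge0$ and a pure row of charges $\zeta_p$ such that, with $\zeta=z\,m+\zeta_p$:

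- **(NT)** $\lambda_0+\|z\|_{L^1}+|\zeta_p|([0,1])>0$;
- **(CS)** $z\bar g=0$ a.e., and $\bar g_i=0$ $\zeta_i$-a.e. for each $i$;
- **(SE)** $-d\lambda=(\lambda\bar f_x+\lambda_0\bar L_x+z\bar g_x)\,dt+d\beta$;
- **(SC)** $\lambda\bar f_u+\lambda_0\bar L_u+z\bar g_u=0$ a.e.;
- **(PC)** $\int_0^1y\,d\beta=\int_0^1\bar g_xy\,d\zeta_p$ for all continuous $y$, and $\int_0^1\bar g_uv\,d\zeta_p=0$ for all $v\in L^\infty$.

The first four conditions are those of [1, Theorem 5.5]. The minus sign in (SE) appears in the derivation there, in equation (17), but is missing from the printed statement. Condition (NT) is written there with $\|z\|_\infty$, which is equivalent.

Condition (PC) consists of equations (15) and (13) of [1]. It is not repeated in the statement of that theorem, but without it $\beta$ would be unrestricted, so we prove it too. For $r=1$, the choice $v=\bar g_u^T$ gives equation (14) of [1], namely $\bar g_u=0$ $\zeta_p$-a.e.

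## III. AN EXAMPLE WITH A NONREGULAR MIXED CONSTRAINT

We take the following problem from [3, Example 3.3]. Minimize $\int_0^1(u-1)\,dt=-x(1)$ subject to
$$\dot x=1-u,\qquad x(0)=0,\qquad x+u^2-1\le0 .$$
Every feasible state satisfies $x\le1$, so $(\bar x,\bar u)=(t,0)$ is optimal.

Here (CS) gives $z=0$, (SE) gives $\lambda=-\beta$, and (SC) gives $\lambda=\lambda_0$ a.e. If $\zeta_p$ were zero, then $\beta=0$ by (PC), and (NT) would fail. Thus the pure charge cannot be removed from the conditions.

On the graph $\{(t,t,0):0\le t\le1\}$, however, the multiplier is just a Dirac mass at $(1,1,0)$. We shall see that a measure on the graph always suffices.

## IV. ON THE GRAPH OF THE MINIMIZER

Put $\pi(t)=(t,\bar x(t),\bar u(t))$. Let $\nu=\pi_*m$ be the image of the Lebesgue measure, that is, $\nu(B)=m(\pi^{-1}B)$.

**Definition 4.1:** The *essential graph* $K$ is the support of $\nu$.

The set $K$ is compact, and it is the smallest closed set containing $\pi(t)$ for a.e. $t$. In particular, $g\le0$ on $K$. For a Borel function $\varphi$ on $K$ we write $\bar\varphi=\varphi\circ\pi$, so that $\int_K\varphi\,d\nu=\int_0^1\bar\varphi\,dt$. Functions of $t$ are regarded as functions on $K$ through the first coordinate.

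The next lemma converts singular measures into pure charges. It is used only in the last step of the derivation.

**Lemma 4.2:** *Let $\sigma$ be a row of $r$ finite nonnegative Borel measures on $K$, singular with respect to $\nu$. There is a pure row of charges $\zeta_p$ with the following properties.*

*(a) $\int_0^1\bar\varphi\,d\zeta_p=\int_K\varphi\,d\sigma$ for all $\varphi\in C(K;\mathbb R^r)$.*

*(b) If $\Phi$ is a continuous matrix function on $K$ and $\int_K\Phi V\,d\sigma=0$ for all continuous $V$, then $\int_0^1\bar\Phi v\,d\zeta_p=0$ for all $v\in L^\infty$.*

*Proof:* For $h\in L^\infty$ and $q\in K$, average $h$ over the times at which $\pi(t)$ is near $q$:
$$
A_jh(q)=\frac{\int_0^1w_j(q,t)h(t)\,dt}{\int_0^1w_j(q,t)\,dt},\qquad w_j(q,t)=\max\{0,\ 1/j-|q-\pi(t)|\}.
$$
The denominator is positive because $q$ lies in the support of $\nu$. Hence $A_j:L^\infty\to C(K)$ is linear and positive, and $A_j1=1$. Define charges by
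$$\int_0^1h\,d\zeta_{p,i}=\operatorname{LIM}_j\int_KA_jh\,d\sigma_i .$$
A continuous $\Phi$ is uniformly continuous on $K$, so $A_j(\bar\Phi v)-\Phi A_jv\to0$ uniformly. Therefore
$$
\int_0^1\bar\Phi v\,d\zeta_p=\operatorname{LIM}_j\int_K\Phi\,A_jv\,d\sigma .
$$
This gives (b), since $A_jv$ is continuous. Taking $\Phi=\varphi$ and $v=1$ gives (a).

Now let $\rho$ be countably additive with $0\le\rho\le|\zeta_p|$. It vanishes on null sets, so $\pi_*\rho\ll\nu$. By (a), $\int\varphi\,d\pi_*\rho\le\int\varphi\,d|\sigma|$ for continuous $\varphi\ge0$, so $\pi_*\rho\le|\sigma|$. Since $|\sigma|$ is singular with respect to $\nu$, we get $\pi_*\rho=0$ and hence $\rho=0$. ∎

## V. WEAK NECESSARY CONDITIONS

Assume (H). For $V\in C(K;\mathbb R^k)$, let $y$ solve
$$
\dot y=\bar f_xy+\bar f_u\bar V,\qquad y(0)=0, \tag{1}
$$
and define the linear maps
$$
a(V)=\int_K(L_xy+L_uV)\,d\nu,\qquad b(V)=g_xy+g_uV .
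$$
The essential point is that $b(V)$ is a *continuous* function on $K$, however irregular $\bar u$ may be.

**Lemma 5.1:** *There is no $V$ such that $a(V)<0$ and $g+b(V)<0$ on $K$.*

*Proof:* Suppose $V$ is such a function, and put $u_\varepsilon=\bar u+\varepsilon\bar V$ for $\varepsilon>0$. By (1) and Taylor's formula, $\bar x+\varepsilon y$ satisfies the state equation with control $u_\varepsilon$ up to an error that is $o(\varepsilon)$ in $L^\infty$. The function $f$ is Lipschitz in $x$ on bounded sets. So, by Gronwall's inequality, for small $\varepsilon$ the exact state $x_\varepsilon$ exists on $[0,1]$ and equals $\bar x+\varepsilon y+o(\varepsilon)$ uniformly. The state equation then gives $x_\varepsilon\to\bar x$ in $W^{1,1}$. Moreover,
$$
\begin{aligned}
J(x_\varepsilon,u_\varepsilon)&=J(\bar x,\bar u)+\varepsilon a(V)+o(\varepsilon),\\
g(t,x_\varepsilon(t),u_\varepsilon(t))&=(1-\varepsilon)\bar g(t)+\varepsilon\,\big(g+b(V)\big)(\pi(t))+o(\varepsilon),
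\end{aligned}
$$
the second remainder being uniform in a.e. $t$. By compactness, every component of $g+b(V)$ is bounded above on $K$ by a negative constant. Thus, for small $\varepsilon$, the process $(x_\varepsilon,u_\varepsilon)$ is feasible and has lower cost, contrary to (H). ∎

*The measure.* By Lemma 5.1, the convex set of pairs $(a(V),\,g+b(V))$ misses the open cone of strictly negative elements of $\mathbb R\times C(K;\mathbb R^r)$. Separation and the Riesz theorem give a scalar $\lambda_0\ge0$ and a row of measures $\mu\ge0$ on $K$, not both zero, such that
$$\lambda_0a(V)+\int_K\big(g+b(V)\big)\,d\mu\ge0\qquad\text{for all }V.$$
Take $V=0$ and recall that $g\le0$ on $K$. Then use both $V$ and $-V$. We obtain
$$
\int_Kg\,d\mu=0, \tag{2}
$$
$$
\lambda_0\int_K(L_xy+L_uV)\,d\nu+\int_K(g_xy+g_uV)\,d\mu=0\quad\text{for all }V. \tag{3}
$$
Write $\mu=Z\nu+\sigma$ with $\sigma$ singular with respect to $\nu$, and set $z=\bar Z$. Then $z$ is nonnegative and integrable.

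*The adjoint.* By the Riesz theorem, there is $\beta\in NBV$ with
$$
\int_0^1h\,d\beta=\int_Kg_xh\,d\sigma\qquad\text{for all }h\in C([0,1];\mathbb R^n). \tag{4}
$$
Let $\xi$ solve the linear equation
$$-\dot\xi=(\xi-\beta)\bar f_x+\lambda_0\bar L_x+z\bar g_x,\qquad\xi(1)=0.$$
Then $\lambda=\xi-\beta$ belongs to $NBV$ and satisfies (SE) by construction.

*Stationarity.* Since $y(0)=0$ and $\lambda(1)=0$, integration by parts gives $\int_0^1\lambda\dot y\,dt=-\int_0^1y\,d\lambda$. Insert (1) on the left, and (SE) and (4) on the right. The terms $\lambda\bar f_xy$ cancel, leaving
$$
\int_K\lambda f_uV\,d\nu=\lambda_0\int_KL_xy\,d\nu+\int_Kg_xy\,d\mu .
$$
This eliminates $y$ from (3):
$$
\int_K(\lambda f_u+\lambda_0L_u+Zg_u)V\,d\nu+\int_Kg_uV\,d\sigma=0\qquad\text{for all }V\in C(K;\mathbb R^k).
$$
Hence the vector measures $(\lambda f_u+\lambda_0L_u+Zg_u)\,\nu$ and $\sum_i(g_i)_u\,\sigma_i$ add up to zero. They are mutually singular, so both vanish. The first gives (SC), and the second gives
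$$
\sum_i(g_i)_u\,\sigma_i=0. \tag{5}
$$

*The charge.* Let $\zeta_p$ be obtained from $\sigma$ by Lemma 4.2. Condition (PC) follows from (4) and part (a), and from (5) and part (b). Part (a) also gives
$$\|z\|_{L^1}+|\zeta_p|([0,1])>0\iff\mu\ne0,$$
which proves (NT). Finally, part (a) and (2) give
$$\sum_i\int_0^1z_i\bar g_i\,dt+\sum_i\int_0^1\bar g_i\,d\zeta_{p,i}=0 .$$
Every term is nonpositive, so every term vanishes. Thus $z\bar g=0$ a.e., and $\varepsilon\,\zeta_i\{|\bar g_i|>\varepsilon\}\le-\int_0^1\bar g_i\,d\zeta_i=0$ for every $\varepsilon>0$. This is (CS).

We have proved [1, Theorem 5.5], together with (PC).

**Theorem 5.2:** *Under (H), there exist $\lambda_0\ge0$, functions $\lambda,\beta\in NBV$, an integrable function $z\ge0$ and a pure row of charges $\zeta_p$ satisfying (NT), (CS), (SE), (SC) and (PC).*

The derivation also shows that the charge can be replaced by the countably additive measure $\sigma$, which satisfies (4), (5) and $\int_Kg\,d\sigma=0$. This makes the regular case, [1, Theorem 5.6], a pointwise matter. Note that any compact set containing $\pi(t)$ for a.e. $t$ contains $K$.

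**Theorem 5.3:** *Assume (H), and suppose that (MFC) holds at every point of $K$. Then the multipliers constructed above satisfy $\zeta_p=0$, $\beta=0$ and $\lambda_0>0$. Moreover, $z$ is essentially bounded and $\lambda$ is Lipschitz continuous.*

*Proof:* Write $\sigma=\gamma|\sigma|$, where $\gamma\ge0$ and $\sum_i\gamma_i=1$. By (2) and (5), $\gamma g=0$ and $\gamma g_u=0$ at $|\sigma|$-almost every point of $K$. Condition (MFC) excludes this at every point, so $\sigma=0$. Hence $\zeta_p=0$ and $\beta=0$.

By (MFC) and compactness, there is $c>0$ such that $|\theta g|+|\theta g_u|\ge c|\theta|$ on $K$ for all rows $\theta\ge0$. Taking $\theta=z(t)$ and using (CS) and (SC), we get $|z|\le C(\lambda_0+|\lambda|)$ a.e. for some constant $C$. So $z$ is bounded and, by (SE), $\lambda$ is Lipschitz.

If $\lambda_0=0$, then $|\dot\lambda|\le C'|\lambda|$ a.e. and $\lambda(1)=0$. This forces $\lambda=0$ and $z=0$, contrary to (NT). ∎

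Replacing $\lambda$ by $-\lambda$ gives conditions (i), (ii), (iii) and (v) of [1, Section II].

## VI. FUTURE WORK

Like [1], this paper treats inequality constraints with a free final state and gives no Weierstrass condition. It would be useful to know how much of the argument survives for the equality constraints treated in [2], where feasible variations are harder to construct. One may also ask whether the nondegeneracy conditions of [3] take a simpler form in terms of the measure $\sigma$.
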